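# A critical moment exponent in self-normalized Cramér type moderate deviations for the maximum of sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2,\ldots$ be i.i.d. with mean zero and variance one, and let $S_n=\sum_{j\le n}X_j$ and $V_n^2=\sum_{j\le n}X_j^2$. We ask how large $x$ can be before $\mathsf P(\max_{j\le n}S_j\ge xV_n)$ first departs from $2(1-\Phi(x))$ by a fixed relative error of at most $1/2$. Let $\alpha\approx3.70$ be the zero in $(3,4)$ of the parabolic cylinder function $s\mapsto D_s(-1)$. Fix $p\ge\alpha$ and $K>1$. For the most favourable law with $\mathsf E|X_1|^p\le K$, which may depend on $n$, we find the exact order of this range. It is $n^{1/2}(\log n)^{-1/2-1/(4-\alpha)}$ for $p=\alpha$, it is $n^{1/2-(p-\alpha)/(p(4-\alpha))}(\log n)^{-1/2}$ for $\alpha<p<4$, and it is $n^{1/4}$ for $p\ge4$. For every fixed law with $\mathsf E|X_1|^\alpha<\infty$, the range is at most $2n^{1/4}$ for infinitely many $n$. No smaller moment implies this.

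## 1. Introduction and main results

Let $X,X_1,X_2,\ldots$ be i.i.d. random variables with law $F$, where $\mathsf EX=0$ and $\mathsf EX^2=1$. Put
$$
S_n=\sum_{j=1}^nX_j,\qquad V_n^2=\sum_{j=1}^nX_j^2,\qquad M_n=\max_{1\le j\le n}S_j .
$$
If $\mathsf E|X|^3<\infty$, then $\mathsf P(S_n\ge xV_n)\sim1-\Phi(x)$ uniformly for $0\le x\le o(n^{1/6})$; see Shao [10] and Jing, Shao and Wang [4]. In the same range, Hu, Shao and Wang [3] obtained
$$
\frac{\mathsf P(M_n\ge xV_n)}{1-\Phi(x)}\to2 \tag{1.1}
$$
under a fourth moment. Liu, Shao and Wang [6] reduced this assumption to a third moment. The error bound conjectured in [6] was recently proved by Liu, Shao, Shi and Xu [5].

These results are sharp in the worst case: some laws attain the error bounds; see Chistyakov and Götze [2] and [5]. Such examples do not say how far (1.1) can extend for a favourable law. For the sum $S_n$, zones of normal convergence under symmetry were studied in [1]. The expansions of Wang [11] and Sang and Ge [8] show that, with enough moments, a term $-x^4\mathsf EX^4/(12n)$ ends the normal approximation at order $n^{1/4}$ even if $\mathsf EX^3=0$. When $\mathsf EX^4=\infty$, the remainders in those expansions can be as large as the truncated version of this term.

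This paper proves a lower bound for the error in (1.1) that holds for every law satisfying a given moment bound, and constructs laws showing that it is optimal. Fix $0<\varepsilon\le1/2$ and define the range of (1.1) by
$$
x_n(F)=\inf\Big\{x\ge0:\ \Big|\frac{\mathsf P(M_n\ge xV_n)}{2(1-\Phi(x))}-1\Big|>\varepsilon\Big\}.
$$
Let $\mathcal F(p,K)$ be the class of laws with $\mathsf EX=0$, $\mathsf EX^2=1$ and $\mathsf E|X|^p\le K$. Let $\alpha$ be the solution in $(3,4)$ of
$$
\int_0^\infty\Big(e^{u-u^2/2}-1-u+\frac{u^3}{3}\Big)\frac{du}{u^{\alpha+1}}=0. \tag{1.2}
$$
Lemma 1 shows that it exists and is unique. The integral equals $e^{1/4}\Gamma(-\alpha)D_\alpha(-1)$, where $D_\alpha$ is the parabolic cylinder function, and numerically $\alpha\approx3.70$. The proofs use neither of these two facts.

**Theorem 1.** *Let $p\ge\alpha$ and $K>1$, and put*
$$
a_n=\begin{cases}
n^{1/2}\,(\log n)^{-\frac12-\frac1{4-\alpha}},&p=\alpha,\\[3pt]
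n^{\frac12-\frac{p-\alpha}{p(4-\alpha)}}\,(\log n)^{-1/2},&\alpha<p<4,\\[3pt]
n^{1/4},&p\ge4.
\end{cases}
$$
*There are positive constants $c$ and $C$, depending only on $p$, $K$ and $\varepsilon$, such that for all large $n$,*
$$
c\,a_n\le\sup_{F\in\mathcal F(p,K)}x_n(F)\le C\,a_n. \tag{1.3}
$$

The case $p\ge4$ is what [8, 11] lead one to expect. The main content is the case $\alpha\le p<4$, in which the exponent of $n$ falls from $1/2$ towards $1/4$.

The law attaining (1.3) may depend on $n$. For a fixed law, the change at $\alpha$ is abrupt.

**Theorem 2.**

(i) *If $\mathsf E|X|^\alpha<\infty$, then $x_n(F)\le2n^{1/4}$ for infinitely many $n$.*

(ii) *There are a law $F$ and constants $c,c'>0$ such that $\mathsf P(|X|>t)\sim c't^{-\alpha}$ as $t\to\infty$ and $x_n(F)\ge c\sqrt{n/\log n}$ for all large $n$.*

(iii) *Let $\alpha\le p<4$, $K>1$ and $0<\eta_n\to0$. There is a law $F\in\mathcal F(p,K)$ such that $x_n(F)\ge\eta_na_n$ for infinitely many $n$.*

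By (ii), the moment in (i) cannot be lowered. By (i), the restriction to a subsequence in (iii) cannot be removed.

**Remark 1.** For $x>\sqrt n$, the event $\{M_n\ge xV_n\}$ equals $\{V_n=0\}$ and does not depend on $x$. Hence $x_n(F)\le\sqrt n+1$. Also $\mathcal F(\alpha,K)\subset\mathcal F(p,K)$ for $2\le p\le\alpha$. The supremum in (1.3) is therefore $n^{1/2-o(1)}$ for these $p$, including the third moment class of [6], and for no larger $p$.

**Remark 2.** The same proofs give both theorems with $\mathsf P(S_n\ge xV_n)/(1-\Phi(x))$ in the definition of $x_n(F)$. All statements concern the upper tail only.

Section 2 derives the theorems from three propositions, which are proved in Sections 3, 4 and 5. We write $A,A_1,\ldots$ for positive absolute constants, and $c,C$ for positive constants that do not depend on $n$. The values of $A$, $c$ and $C$ may change from line to line.

## 2. Proofs of theorems

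Write
$$
k(u)=e^{u-u^2/2},\qquad g(u)=k(u)-1-u+u^3/3,\qquad m(u)=\min(|u|^3,u^4).
$$
The function $g$ is the remainder after the third-order Taylor polynomial of $k$. We have $g(u)\sim-u^4/12$ as $u\to0$ and $g(u)\sim u^3/3$ as $|u|\to\infty$, so $|g|\le Am$. For $3<s<4$, put
$$
J_\pm(s)=\int_0^\infty g(\pm u)u^{-s-1}\,du.
$$

**Lemma 1.** *There is $u_0>1$ such that $g<0$ on $(-\infty,u_0)\setminus\{0\}$ and $g>0$ on $(u_0,\infty)$. The function $J_+$ has exactly one zero $\alpha$ in $(3,4)$ and is negative on $(\alpha,4)$. The function $J_-$ is negative on $(3,4)$.*

*Proof.* The function $(1+u-u^3/3)/k(u)$ equals $1$ at zero, tends to $-\infty$ as $u\to\infty$, and has derivative $u^3(1-u)/(3k(u))$. This gives the signs of $g$ and $J_-$. Since $g(u)\log(u/u_0)>0$ for almost all $u>0$, the function $u_0^sJ_+(s)$ is strictly decreasing. It tends to $+\infty$ as $s\downarrow3$ and to $-\infty$ as $s\uparrow4$. ∎

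For a finite measure $\mu$, define
$$
H_\mu(b)=\int\{k(by)-1\}\,\mu(dy),\qquad H_\mu^*(\beta)=\sup_{0\le b\le\beta}|H_\mu(b)|.
$$
We use the same notation for a density. The first proposition shows that $H_F^*$ determines the range.

**Proposition 1.** *Let $n\to\infty$, possibly along a subsequence. Suppose that $F_n\in\mathcal F(3,K)$ for a fixed $K$, and that $\beta_n\to0$ and $n\beta_n^2\to\infty$.*

(a) *If $nH^*_{F_n}(\beta_n)\ge1$, then $x_n(F_n)\le(1+o(1))\sqrt n\,\beta_n$.*

(b) *If $nH^*_{F_n}(\beta_n)\le\varepsilon/2$, then $x_n(F_n)\ge(1-o(1))\sqrt n\,\beta_n$.*

The second limits how small $H_F$ can be.

**Proposition 2.** (a) *Let $p\ge\alpha$ and $K>1$. There is $C_0=C_0(p,K)$ such that, for all large $n$, every $F\in\mathcal F(p,K)$ satisfies $nH_F^*(C_0a_n/\sqrt n)>1$.*

(b) *If $\mathsf E|X|^\alpha<\infty$, then $\limsup_{b\downarrow0}|H_F(b)|/b^4\ge1/12$.*

The third supplies the examples. For a signed measure $\mu$, let $\|\mu\|_p=\int(1+|y|^p)\,|\mu|(dy)$. Let $\mathcal M_p$ be the set of positive measures with $\|\mu\|_p<\infty$ whose first and third moments vanish. It is a complete metric space.

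**Proposition 3.** (a) *For each $\alpha'\in(\alpha,4)$, there is a bounded function $f$ with vanishing first and third moments such that*

- *$f(y)\ge c(1+|y|)^{-\alpha'-1}$ for all $y$;*
- *$f(y)\sim y^{-\alpha-1}$ and $f(-y)=O(y^{-\alpha'-1})$ as $y\to\infty$;*
- *$|H_f(b)|\le Ce^{-c/b^2}$ for $0<b\le1$.*

(b) *Let $\alpha\le p<4$ and $\eta>0$, and let $\mu\in\mathcal M_p$ have bounded support. There is $c>0$ such that, for all large $n$, some $\mu_n\in\mathcal M_p$ satisfies*
$$
\|\mu_n-\mu\|_p\le\eta,\qquad nH^*_{\mu_n}(ca_n/\sqrt n)\le\eta .
$$

Propositions 2 and 3 use (1.2) in dual ways. In the variable $b$, the weight $b^{-\alpha-1}$ averages $g(by)$ to a function of one sign, which obstructs cancellation. In the variable $y$, a right tail with density $y^{-\alpha-1}$ contributes nothing to the integral of $g(by)$. Such a tail can therefore absorb a signed correction that cancels the contribution of the rest of the law.

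Related cancellation equations, with indices below $2$, govern the tails of self-normalized sums in stable domains of attraction; see Logan, Mallows, Rice and Shepp [7] and Shao [9].

**Proof of Theorem 1.** Note that $\mathcal F(p,K)\subset\mathcal F(3,K)$. Suppose there were laws $F_n\in\mathcal F(p,K)$ with $x_n(F_n)>2C_0a_n$ for infinitely many $n$. This would contradict Propositions 2(a) and 1(a), so the upper bound holds.

Let $\mu_0$ be the uniform law on $\{-1,1\}$. Since $H_{\mu_0}(b)\sim-b^4/12$, Proposition 1(b) gives the lower bound for $p\ge4$.

Now let $\alpha\le p<4$. For $\mu\in\mathcal M_p$ near $\mu_0$, let $F_\mu$ be obtained by normalizing $\mu$ to mass one and rescaling it to variance one. Moments of order at most $p$ are continuous in $\|\cdot\|_p$. Hence there is $\eta_0>0$ such that $\|\mu-\mu_0\|_p\le\eta_0$ implies
$$
F_\mu\in\mathcal F(p,K),\qquad H^*_{F_\mu}(\beta/2)\le2H^*_\mu(\beta)\quad(\beta>0). \tag{2.1}
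$$
Apply Proposition 3(b) to $\mu_0$ with $\eta=\min(\eta_0,\varepsilon/4)$. The lower bound follows from (2.1) and Proposition 1(b). ∎

**Proof of Theorem 2.** (i) By Proposition 2(b), there are $b_j\downarrow0$ with $|H_F(b_j)|\ge b_j^4/13$. Along $n=\lceil13/b_j^4\rceil$, Proposition 1(a) gives $x_n(F)\le(1+o(1))(13n)^{1/4}$.

(ii) Normalize the function $f$ of Proposition 3(a) to a probability density, and rescale it to variance one. The resulting law has the stated tail. For small $c$ it satisfies $nH_F^*(c/\sqrt{\log n})\to0$, so Proposition 1(b) applies.

(iii) We may assume $\eta_n\ge1/\log n$. Put $\beta_n=\sqrt{\eta_n}\,a_n/\sqrt n$ and
$$
O_j=\{\mu\in\mathcal M_p:\ nH^*_\mu(\beta_n)<1/j\text{ for some }n\ge j\}.
$$
These sets are open, because $|k-1|\le1$.

Measures with bounded support are dense in $\mathcal M_p$. Indeed, one can restrict a measure to a long interval and restore the two moment conditions by adding small masses at $\pm1,\pm2$. Proposition 3(b) therefore shows that each $O_j$ is dense.

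By Baire's theorem, some $\mu\in\bigcap_jO_j$ satisfies $\|\mu-\mu_0\|_p\le\eta_0$. By (2.1) and Proposition 1(b), along a subsequence,
$$
x_n(F_\mu)\ge(1/2-o(1))\sqrt{\eta_n}\,a_n\ge\eta_na_n. \qquad\blacksquare
$$

## 3. Proof of Proposition 1

In this section $X$ has law $F_n$ and $H=H_{F_n}$. Constants may depend on $K$. Put
$$
v(b)=\frac{\mathsf E\{(bX)^2k(bX)\}}{1+H(b)}.
$$
This function is continuous. Taylor's formula gives $v(b)=b^2+O(b^3)$ and $H(b)=O(b^3)$ as $b\to0$, uniformly in $n$.

**Lemma 2.** *Suppose that $b=b_n\to0$, $nb^2\to\infty$ and $nH^*(b)\le1$. Then, with $x=\sqrt{nv(b)}$,*
$$
\frac{\mathsf P(M_n\ge xV_n)}{2(1-\Phi(x))}=e^{nH(b)}+o(1),\qquad
\frac{\mathsf P(S_n\ge xV_n)}{1-\Phi(x)}=e^{nH(b)}+o(1).
$$

We first deduce the proposition. For (a), let $b\le\beta_n$ be the smallest positive solution of $n|H(b)|=1$. Then $b\ge cn^{-1/3}$, so Lemma 2 applies. Since $|e^{\pm1}-1|>1/2$, we get $x_n(F_n)\le\sqrt{nv(b)}$ for large $n$.

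For (b), suppose that along a subsequence the relative error exceeds $\varepsilon$ at some $x\le\sqrt{nv(\beta_n)}$. We may assume that $x$ either converges or tends to infinity. The first case is impossible, because the invariance principle and $V_n^2/n\to1$ in probability give $M_n/V_n\Rightarrow|N(0,1)|$. In the second case, choose $b\le\beta_n$ with $nv(b)=x^2$. Lemma 2 gives a contradiction, since $|e^{\pm\varepsilon/2}-1|<\varepsilon$.

It remains to prove Lemma 2. We use the conjugate transformation familiar from [4, 10, 11], together with the classical time reversal of a random walk, which is also used in [5].

Put $Y_j=bX_j$, $U_j=bS_j$, $U_0=0$ and $W=bV_n$, and set
$$
L=U_n-\frac{W^2+x^2}2,\qquad Z=\max_{0\le j<n}(-U_j),\qquad D=\frac{(W-x)^2}2 .
$$
Then $U_n-xW=L+D$. Also $L=\sum_{j\le n}\xi_j$, where $\xi_j=Y_j-Y_j^2/2-v(b)/2$.

For $-2/3\le s\le2/5$, let $\mathsf Q_s$ be the probability measure with density proportional to $\prod_{j\le n}k(Y_j)e^{sY_j^2}$ with respect to $\mathsf P$. Write $\mathsf E_s$ for its expectation. On $\mathbb R\times[0,\infty)^2$, define the measure
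$$
\Pi_n(\cdot)=\sqrt{2\pi}\,x\,\mathsf Q_0\big((L,Z,D)\in\cdot\,,\ W\le4x\big).
$$
Reversing the sample preserves $U_n$ and $W$, and turns $bM_n$ into $U_n+Z$. Since $d\mathsf P/d\mathsf Q_0=(1+H(b))^ne^{-x^2/2-L}$, we obtain
$$
\mathsf P(M_n\ge xV_n,\ W\le4x)=(1+H(b))^n\frac{e^{-x^2/2}}{\sqrt{2\pi}\,x}\int e^{-l}I\{l+z+t\ge0\}\,\Pi_n(dl,dz,dt). \tag{3.1}
$$

**Lemma 3.** *Under the conditions of Lemma 2, for intervals $\Delta$ of length at most one,*
$$
\mathsf P(M_n\ge xV_n,\ W>4x)=o(1-\Phi(x)), \tag{3.2}
$$
$$
\Pi_n\big(\Delta\times[z,\infty)\times[t,\infty)\big)\le Ce^{-3z/2-6t/5}, \tag{3.3}
$$
$$
\Pi_n\big(\Delta\times[0,z]\times[0,t]\big)\to|\Delta|(1-e^{-2z}). \tag{3.4}
$$
*Here (3.3) holds for large $n$, uniformly in $\Delta$ and $z,t\ge0$, and (3.4) holds for fixed $\Delta$ and $z,t>0$.*

By (3.4), $\Pi_n$ converges vaguely to $dl\otimes2e^{-2z}dz\otimes\delta_0$. The integrand in (3.1) is continuous almost everywhere for this limit. By (3.3), the unit cube with integer lower corner $(l,z,t)$ contributes at most
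$$
Ce^{-l-3z/2-6t/5}I\{l\ge-z-t-3\},
$$
and these bounds are summable. The integral in (3.1) therefore tends to $\int_0^\infty e^z\,2e^{-2z}dz=2$.

For $S_n$, the indicator is $I\{l+t\ge0\}$ and the limit is $1$. Together with (3.2), this proves Lemma 2.

We prepare for Lemma 3 with some moment estimates. The weight $k(y)e^{sy^2}$ has Gaussian decay, uniformly in $s$. Taylor's formula and $\mathsf E|X|^3\le K$ thus give, uniformly in $s$,
$$
\begin{gathered}
\mathsf E_sY_1=b^2+O(b^3),\qquad \mathsf E_sY_1^2=b^2+O(b^3),\\
\mathsf E_s|Y_1|^j=O(b^3)\quad(3\le j\le6),\qquad \mathsf E_se^{-3Y_1/2}=1-\tfrac38b^2+O(b^3).
\end{gathered}\tag{3.5}
$$
So $\xi_1$ has variance $b^2+O(b^3)$ and third absolute central moment $O(b^3)$. For a sum of at least $n/2$ of the $\xi_j$, the Berry–Esseen error is $O(n^{-1/2})=o(1/x)$. In particular, such a sum falls in any unit interval with $\mathsf Q_s$-probability at most $C/x$.

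**Proof of (3.2).** We use a truncation as in [4, 9]. Let $\nu$ be the number of $j\le n$ with $|Y_j|>1$, and let $U_j'=\sum_{i\le j}Y_iI\{|Y_i|\le1\}$. By the Cauchy–Schwarz inequality, $U_j\le U'_j+W\sqrt\nu$. The event in (3.2) therefore implies that $\nu>x^2/4$ or $\max_jU'_j\ge2x^2$.

Markov's inequality gives
$$
\mathsf P(\nu>x^2/4)\le e^{-x^2}\mathsf Ee^{4\nu}\le\exp(-x^2+Cnb^3)=\exp(-x^2+o(x^2)).
$$
Since $\mathsf Ee^{U_1'}=1+b^2/2+O(b^3)\ge1$, Doob's inequality gives
$$
\mathsf P\big(\max_jU_j'\ge2x^2\big)\le\exp(-3x^2/2+o(x^2)). \qquad\blacksquare
$$

**Proof of (3.3).** By (3.5), $\exp(-3U_j/2+jb^2/4)$ is a $\mathsf Q_s$-supermartingale for large $n$. Hence
$$
\mathsf Q_s\Big(\max_{i\le j<n}(-U_j)\ge z\Big)\le e^{-3z/2-ib^2/4}.
$$
Let $i\le n/4$, and consider the first $j\ge i$ with $-U_j\ge z$. If $j\le n/2$, condition on the first $j$ variables and apply the bound $C/x$ to the remaining part of $L$. The case $j>n/2$ has probability at most $e^{-3z/2-nb^2/8}$. It follows that
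$$
\mathsf Q_s\Big(L\in\Delta,\ \max_{i\le j<n}(-U_j)\ge z\Big)\le Cx^{-1}e^{-3z/2-ib^2/4}\qquad(0\le i\le n/4). \tag{3.6}
$$

Put $T=W^2-x^2$, so that $\mathsf E_0T=0$. The second derivative of $\log\mathsf E_0e^{sT}$ is at most $n\mathsf E_sY_1^4\le Cbx^2$. Hence $\mathsf E_0e^{sT}\le e^{Cbx^2s^2}$. Changing measure and using (3.6) with $i=0$, we get, for $h\ge0$,
$$
\mathsf Q_0(L\in\Delta,\ Z\ge z,\ sT\ge h)\le Cx^{-1}\exp(-3z/2-h+Cbx^2s^2). \tag{3.7}
$$

Let $d=\sqrt{2t}$. On $\{D\ge t,\ W\le4x\}$ there are two cases:

- $W\ge x+d$ and $d\le3x$; here we take $s=2d/(3(2x+d))$.
- $W\le x-d$ and $d\le x$; here we take $s=-2d/(3(2x-d))$.

In both cases $s\in[-2/3,2/5]$, $x^2s^2\le d^2$ and $sT\ge2d^2/3=4t/3$. Since $b\to0$, (3.7) gives (3.3). ∎

**Proof of (3.4).** We first show that $\mathsf E_0L=o(x)$. Since $k'(u)=(1-u)k(u)$,
$$
\mathsf E_0L=n\mathsf E_0(Y_1-Y_1^2)=\frac{nbH'(b)}{1+H(b)} .
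$$
Moreover $k''(u)=u(u-2)k(u)$, so $|H''(u)|\le Cu$.

If $nb^3\le1$, then $H'(0)=0$ gives $|H'(b)|\le Cb^2\le C\sqrt{b/n}$. Otherwise, apply Taylor's formula on $[b-h,b]$ with $h=(nb)^{-1/2}<b$. Since $H^*(b)\le1/n$, it gives
$$
|H'(b)|\le\frac2{nh}+Cbh\le C\sqrt{b/n}.
$$
In both cases $\mathsf E_0L=O(x\sqrt b)=o(x)$.

Next, $D>t$ implies $|T|\ge x\sqrt{2t}$. Apply (3.7) with $s=\pm\lambda/x$, and let first $n$ and then $\lambda$ tend to infinity. This gives
$$
x\,\mathsf Q_0(L\in\Delta,\ D>t)\to0 .
$$
The restrictions $D\le t$ and $W\le4x$ may therefore be dropped in (3.4).

Fix $u>0$ and put
$$
i=\lfloor u/b^2\rfloor=o(n),\qquad Z_i=\max_{0\le j\le i}(-U_j),\qquad L_i=\sum_{j\le i}\xi_j .
$$
Under $\mathsf Q_0$, the variables $L_i$ are tight. By (3.5) and the invariance principle, $Z_i$ converges in law to the maximum $Z^{(u)}$ over $[0,u]$ of a Brownian motion with drift $-1$.

The variable $L-L_i$ is independent of $(L_i,Z_i)$. It has mean $o(x)$ and variance $(1+o(1))x^2$. By the Berry–Esseen inequality, $\sqrt{2\pi}\,x\,\mathsf Q_0(L-L_i\in\Delta-y)$ is bounded uniformly in $y$, and tends to $|\Delta|$ uniformly for bounded $y$. Thus
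$$
\sqrt{2\pi}\,x\,\mathsf Q_0(L\in\Delta,\ Z_i\le z)\to|\Delta|\,\mathsf P(Z^{(u)}\le z).
$$
By (3.6) with $z=0$, replacing $Z_i$ by $Z$ changes the left side by at most $Ce^{-u/4}$. Finally, $\mathsf P(Z^{(u)}\le z)\to1-e^{-2z}$ as $u\to\infty$. This proves (3.4) and completes the proof of Proposition 1. ∎

## 4. Proof of Proposition 2

Write $H=H_F$, $\kappa=\mathsf EX^3$ and $N(b)=\mathsf E\,m(bX)$. Then
$$
H(b)=\mathsf Eg(bX)-\kappa b^3/3,\qquad |\kappa|b^3\le A\{|H(b)|+N(b)\}. \tag{4.1}
$$
The function $N(b)/b^3$ is nondecreasing, and $N(b)/b^4$ is nonincreasing. Since $m(u)\ge u^2-1/4$, we have $N(1)\ge3/4$. Hence
$$
N(b)\ge\tfrac34b^4\qquad(0<b\le1). \tag{4.2}
$$

We need two lemmas. The first is where the value of $\alpha$ enters.

**Lemma 4.** *For $0<a\le B/2$,*
$$
\frac{N(B)}{B^\alpha}\le A_1\Big\{\frac{N(a)+|\kappa|a^3}{a^\alpha}+\int_a^B\frac{|H(b)|}{b^{\alpha+1}}\,db\Big\}.
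$$

*Proof.* Put $G(u)=\int_0^1g(su)s^{-\alpha-1}ds$. For $u>0$, (1.2) gives
$$
G(u)=u^\alpha\int_0^ug(s)s^{-\alpha-1}ds=-u^\alpha\int_u^\infty g(s)s^{-\alpha-1}ds .
$$
By Lemma 1, the first expression is negative for $u\le u_0$, and the second is negative for $u\ge u_0$. Furthermore,
$$
G(u)\sim-\frac{u^4}{12(4-\alpha)}\quad(u\to0),\qquad G(u)\sim-\frac{u^3}{3(\alpha-3)}\quad(u\to+\infty). \tag{4.3}
$$
So $-G/m$ is bounded above and away from zero on $(0,\infty)$.

We claim that for every real $y$,
$$
\int_a^B\frac{g(by)}{b^{\alpha+1}}\,db\le-\frac{m(By)}{AB^\alpha}+\frac{A\,m(ay)}{a^\alpha}. \tag{4.4}
$$
For $y>0$, this holds because the left side equals $B^{-\alpha}G(By)-a^{-\alpha}G(ay)$. For $y<0$, we have $g(by)\le-m(by)/A$, and it suffices to keep the integral over $[B/2,B]$.

Now put $y=X$ in (4.4), take expectations and use (4.1). ∎

The second lemma accounts for the factor $(\log n)^{-1/2}$. It shows that if $H$ is small on $[0,\beta]$, then it remains small relative to $N$ on a longer interval.

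**Lemma 5.** *There is an absolute constant $\theta>0$ with the following property. Suppose that $\beta\le1$, $H^*(\beta)\le1/n$ and $\Lambda:=\log(n\beta^4)\ge\theta^{-2}$. Then $B=\theta\beta\sqrt\Lambda$ satisfies*
$$
A_1\int_\beta^B\frac{|H(b)|}{b^{\alpha+1}}\,db\le\frac{N(B)}{2B^\alpha}.
$$

*Proof.* Note that $B\ge\beta$ and $1/n\le\beta^4$. By (4.1) and (4.2), $|\kappa|\beta^3\le AN(\beta)$. Hence $|\kappa|B^3\le AN(B)$.

The function $H(z)=\mathsf Ek(zX)-1$ is analytic in the sector $|\arg z|<\pi/4$. For $\operatorname{Re}\zeta\ge0$, put $t=1+\sqrt\zeta$. Then $\operatorname{Re}(t^2)\ge\operatorname{Re}t\ge1$. Maximizing a quadratic over real $u$ gives
$$
|k(u/t)|\le\exp\frac{(\operatorname{Re}t)^2}{2\operatorname{Re}(t^2)}\le|e^{t/2}| .
$$
Using this for $|u|>1$ and the Taylor series for $|u|\le1$, we get $|g(u/t)|\le A|e^{t/2}|m(u)$.

Consequently, for a suitable $A_2\ge4/3$, the function
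$$
\Psi(\zeta)=\frac{e^{-t/2}H(2B/t)}{A_2N(B)}
$$
is bounded by one on the closed right half-plane. It is continuous there and analytic in the interior. For real $\zeta\ge r:=(2B/\beta)^2$ we have $2B/t\le\beta$. For such $\zeta$, (4.2) gives $|\Psi(\zeta)|\le1/(n\beta^4)=e^{-\Lambda}$.

The map $w\mapsto r\sin w$ sends the strip $0\le\operatorname{Re}w\le\pi/2$ into the closed right half-plane, and its right edge onto $[r,\infty)$. Hadamard's three lines theorem, applied to $\Psi(r\sin w)$, gives
$$
|\Psi(\zeta)|\le\exp\Big(-\frac{2\Lambda}\pi\arcsin\frac\zeta r\Big)\le\exp\Big(-\frac{2\Lambda\zeta}{\pi r}\Big)\qquad(0\le\zeta\le r).
$$
For $\beta\le b\le B$, put $s=B/b$ and take $\zeta=(2s-1)^2\in[s^2,r]$. Since $\Lambda/r=1/(4\theta^2)$, we obtain
$$
|H(b)|\le A_2N(B)\exp\{s-s^2/(2\pi\theta^2)\}.
$$
Therefore
$$
\int_\beta^B\frac{|H(b)|}{b^{\alpha+1}}\,db\le A_2\frac{N(B)}{B^\alpha}\int_1^\infty s^{\alpha-1}e^{s-s^2/(2\pi\theta^2)}\,ds .
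$$
The last integral tends to zero with $\theta$. ∎

For $\alpha\le p<4$, write $a_n=\rho_n\sqrt{n/\log n}$. Thus
$$
\rho_n^{4-\alpha}=\begin{cases}1/\log n,&p=\alpha,\\ n^{-(p-\alpha)/p},&\alpha<p<4.\end{cases} \tag{4.5}
$$

**Proof of part (a).** Let $C_0\ge2$ and $\beta=C_0a_n/\sqrt n$. Suppose that $H^*(\beta)\le1/n$. The constants $C$ below depend only on $p$ and $K$, and the thresholds for $n$ do not depend on $F$.

Put $q=\min(p,4)$ and $b_0=n^{-1/q}$. For large $n$ we have $b_0\le n^{-1/4}\le\beta/2$ and $\beta\le1$. Since $N(b)\le Kb^q$, (4.1) gives $|\kappa|b_0^3\le C/n$. Set
$$
E(a)=a^{-\alpha}\{N(a)+n^{-1}(a/b_0)^3\}.
$$
For $b_0\le a\le n^{-1/4}$ and $B\ge\beta$, Lemma 4 yields
$$
\frac{N(B)}{B^\alpha}\le CE(a)+A_1\int_\beta^B\frac{|H(b)|}{b^{\alpha+1}}\,db. \tag{4.6}
$$
Note also that $E(b_0)\le Cb_0^{q-\alpha}$.

If $p\ge4$, take $a=b_0$ and $B=\beta$. By (4.2), $C_0^{4-\alpha}\le C$, which is false for large $C_0$.

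Let $\alpha\le p<4$. Then some $a\in[b_0,n^{-1/4}]$ satisfies $E(a)\le C\rho_n^{4-\alpha}$. For $p>\alpha$, take $a=b_0$. For $p=\alpha$, this follows by comparing
$$
\int_{b_0}^\infty E(a)\frac{da}a\le A(\mathsf E|X|^\alpha+1)
\qquad\text{with}\qquad
\int_{b_0}^{n^{-1/4}}\frac{da}a=\Big(\frac1\alpha-\frac14\Big)\log n .
$$
Furthermore,
$$
\frac{\log(n\beta^4)}{\log n}\to\gamma:=\frac{\alpha(4-p)}{p(4-\alpha)}>0 .
$$
So Lemma 5 applies for large $n$, with $B\sim\theta C_0\sqrt\gamma\,\rho_n\to0$. We may absorb the integral in (4.6) into the left side. By (4.2), this gives $B^{4-\alpha}\le C\rho_n^{4-\alpha}$, which is again false for large $C_0$. ∎

**Proof of part (b).** Suppose that $|H(b)|\le\lambda b^4$ for all small $b$, where $\lambda<1/12$. Since $N(b)\le b^\alpha\mathsf E|X|^\alpha$, (4.1) forces $\kappa=0$.

The assumption $\mathsf E|X|^\alpha<\infty$ also gives $\int_0^\infty N(b)b^{-\alpha-1}db<\infty$. By Fubini's theorem, for small $B$,
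$$
-B^{-4}\mathsf EG(BX)=-B^{\alpha-4}\int_0^B\frac{H(b)}{b^{\alpha+1}}\,db\le\frac\lambda{4-\alpha}.
$$
On the other hand, $G\le0$ on $\mathbb R$. By Fatou's lemma and (4.3), the lower limit of the left side as $B\downarrow0$ is at least $\mathsf EX^4/(12(4-\alpha))$. Since $\mathsf EX^4\in[1,\infty]$, this is a contradiction. ∎

## 5. Proof of Proposition 3

If the first and third moments of $\mu$ vanish, then $H_\mu(b)=\int g(by)\,\mu(dy)$. The next lemma replaces a measure of bounded support by a small, widely spread density for which this integral is almost the same.

**Lemma 6.** *Let $\sigma$ be a signed Radon measure on $\mathbb R\setminus\{0\}$ with bounded support and $\int y^4|\sigma|(dy)<\infty$. For each $R\ge1$, there is a real function $r_R$ with vanishing moments of orders $0,1,2,3$ such that*
$$
|r_R(y)|\le C(R+|y|)^{-5}, \tag{5.1}
$$
$$
\Big|\int g(by)\,\sigma(dy)-\int g(by)r_R(y)\,dy\Big|\le Ce^{-1/(4R^2b^2)}\qquad(0<b\le1). \tag{5.2}
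$$
*The constant $C$ depends only on $\sigma$.*

*Proof.* Put $k_b(y)=k(by)$. Taylor's formula gives
$$
g(by)=\frac{y^4}6\int_0^1(1-t)^3k_b^{(4)}(ty)\,dt .
$$
Hence $\int g(by)\,\sigma(dy)=\int k_b^{(4)}d\tau$, where $\tau$ is a finite signed measure with bounded support that does not depend on $b$.

Choose a real even Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Put
$$
\psi_R(y)=R^{-1}\psi(y/R),\qquad r_R=(\psi_R*\tau)^{(4)} .
$$
The moment conditions and (5.1) follow at once. Integration by parts gives
$$
\int g(by)r_R(y)\,dy=\int k_b(y)r_R(y)\,dy=\int(k_b^{(4)}*\psi_R)\,d\tau .
$$
The Fourier transform of $k_b$ has modulus $\sqrt{2\pi e}\,b^{-1}e^{-\xi^2/(2b^2)}$. Fourier inversion therefore yields
$$
\sup_y|k_b^{(4)}(y)-(k_b^{(4)}*\psi_R)(y)|\le\frac Ab\int_{1/R}^\infty\xi^4e^{-\xi^2/(2b^2)}d\xi\le Ab^4e^{-1/(4R^2b^2)}.
$$
This proves (5.2). ∎

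**Proof of part (a).** Define
$$
w(y)=\begin{cases}
y^{-\alpha-1}-\tfrac12y^{-\alpha'-1},&y>0,\\[3pt]
\dfrac{J_+(\alpha')}{2J_-(\alpha')}\,|y|^{-\alpha'-1},&y<0.
\end{cases}
$$
By Lemma 1, $w(y)\ge c|y|^{-\alpha'-1}$ for $|y|>1$. Since $J_+(\alpha)=0$, scaling shows that
$$
\int g(by)w(y)\,dy=0\qquad(b>0). \tag{5.3}
$$

Let $f_0=w$ outside $[-1,1]$. On $[-1,1]$, let $f_0(y)=c_0+c_1y+c_3y^3$. Choose $c_1$ and $c_3$ so that the first and third moments of $f_0$ vanish. Then choose $c_0$ so large that $f_0\ge1$ on $[-1,1]$.

Apply Lemma 6 to $\sigma(dy)=(f_0(y)-w(y))\,dy$. By (5.1),
$$
|r_R(y)|\le CR^{\alpha'-4}(1+|y|)^{-\alpha'-1}.
$$
Fix $R$ so large that this is at most $f_0(y)/2$ for all $y$, and put $f=f_0-r_R$. Then $f$ has the required moments, lower bound and tails. The bound on $H_f$ follows from (5.2) and (5.3). ∎

**Proof of part (b).** Fix $\alpha'\in(p,4)$ and take $f$ from part (a). Apply Lemma 6 to the restriction of $\mu$ to $\mathbb R\setminus\{0\}$. Put
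$$
h_R(y)=C_1R^{-5}f(y/R)-r_R(y).
$$
Since $R^{-5}f(y/R)\ge c(R+|y|)^{-5}$, we can fix $C_1$, independently of $R$, so that
$$
0\le h_R(y)\le2C_1R^{-5}f(y/R). \tag{5.4}
$$
The positive measure $\mu'=\mu+h_R(y)\,dy$ has vanishing first and third moments. The first term of $h_R$ contributes $C_1R^{-4}H_f(Rb)$ to $H_{\mu'}(b)$. Hence (5.2) and part (a) give
$$
|H_{\mu'}(b)|\le Ce^{-c/(Rb)^2}\qquad(0<b\le1/R). \tag{5.5}
$$

The $p$th moment of $\mu'$ is infinite, so we modify its right tail. Take
$$
R=\lambda/\rho_n,\qquad T=n^{1/p},
$$
where $\lambda\ge1$ will be fixed below. The constants $C$ will not depend on $\lambda$. By (4.5), $R\to\infty$ and $R=o(n^{1/4})$, so $T/R\to\infty$. By (5.1) and part (a), uniformly for $y>T$,
$$
h_R(y)=(C_1+o(1))R^{\alpha-4}y^{-\alpha-1}. \tag{5.6}
$$
In particular, the mass $\pi_n=\int_T^\infty h_R(y)\,dy$ is at most $CR^{\alpha-4}T^{-\alpha}$.

Obtain $\mu_n$ from $\mu'$ by replacing $h_R(y)I\{y>T\}\,dy$ with a two-point measure having the same moments of orders $0,1,2,3$. Such a measure exists. If the normalized tail has mean $\bar y$, standard deviation $s$ and skewness $\chi$, the atoms are
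$$
\bar y+s\Big(\chi/2\pm\sqrt{1+\chi^2/4}\Big),
$$
with weights chosen to match the mass and the mean. By (5.6) and $\alpha>3$, the numbers $\bar y/T$, $s/T$ and $\chi$ converge to the corresponding values for a Pareto law. Both atoms are therefore $O(T)$.

Thus $\mu_n\in\mathcal M_p$. By (5.4) and (4.5),
$$
\|\mu_n-\mu\|_p\le CR^{p-4}+CR^{\alpha-4}\Big(\int_R^Ty^{p-\alpha-1}dy+T^{p-\alpha}\Big)\le o(1)+C\lambda^{\alpha-4}.
$$
Since $0<k\le\sqrt e$ and $n=T^p$, we also have
$$
n\sup_{b>0}|H_{\mu_n}(b)-H_{\mu'}(b)|\le\sqrt e\,n\pi_n\le CR^{\alpha-4}T^{p-\alpha}\le C\lambda^{\alpha-4}.
$$
Fix $\lambda$ so large that $C\lambda^{\alpha-4}\le\eta/2$ in both estimates.

Finally, let $b\le c'a_n/\sqrt n=c'\rho_n/\sqrt{\log n}$. Then $Rb\le c'\lambda/\sqrt{\log n}$. If $c'>0$ is small enough, (5.5) gives $|H_{\mu'}(b)|\le Cn^{-2}$. Hence $\|\mu_n-\mu\|_p\le\eta$ and $nH^*_{\mu_n}(c'a_n/\sqrt n)\le\eta$ for all large $n$. This completes the proof of Proposition 3. ∎

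## References

[1] Chistyakov, G.P. and Götze, F. (2003). Moderate deviations for Student's statistic. *Theory Probab. Appl.* **47** 415–428.

[2] Chistyakov, G.P. and Götze, F. (2004). On bounds for moderate deviations for Student's statistic. *Theory Probab. Appl.* **48** 528–535.

[3] Hu, Z., Shao, Q.-M. and Wang, Q. (2009). Cramér type moderate deviations for the maximum of self-normalized sums. *Electron. J. Probab.* **14** 1181–1197.

[4] Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31** 2167–2215.

[5] Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp Cramér-type moderate deviation bounds for the self-normalized maximum of partial sums. arXiv:2610.21975.

[6] Liu, W., Shao, Q.-M. and Wang, Q. (2013). Self-normalized Cramér type moderate deviations for the maximum of sums. *Bernoulli* **19** 1006–1027.

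[7] Logan, B.F., Mallows, C.L., Rice, S.O. and Shepp, L.A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* **1** 788–809.

[8] Sang, H. and Ge, L. (2017). Further refinement of self-normalized Cramér-type moderate deviations. *ESAIM Probab. Stat.* **21**. arXiv:1309.5433.

[9] Shao, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* **25** 285–328.

[10] Shao, Q.-M. (1999). A Cramér type large deviation result for Student's $t$-statistic. *J. Theoret. Probab.* **12** 385–398.

[11] Wang, Q. (2011). Refined self-normalized large deviations for independent random variables. *J. Theoret. Probab.* **24** 307–329.
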